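# Dimension Thresholds for Equal Exposure on Every Candidate Set in Dot-Product Recommenders

Claude

*Autonomous unpublished manuscript*

## Abstract

Low-dimensional recommenders are observed to concentrate exposure on a few items. We ask how much of this concentration is forced by dimensionality alone when one dot-product model must serve every candidate set, that is, every subset of its $n$ items. We fix the list length $K$ and measure a model by the Gini index of its top-$K$ exposure on its worst candidate set.

For every fixed dimension $d\ge2$, the best value over all item embeddings and all user distributions without ties is $1-n^{-1/(\lfloor d/2\rfloor+1)+o(1)}$. When $d$ grows with $n$, the best value tends to $1$ exactly when $d=o(\log n)$, and it tends to $0$ when $d/\log n\to\infty$. If the user embeddings are Gaussian, the threshold moves to $\log^2 n$: the best value tends to $1$ for $d=o(\log^2 n)$ and to $0$ for $d/\log^2n\to\infty$. The impossibility results hold for any data, loss and encoder. The matching constructions concern exposure only and make no claim about accuracy.

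## 1 Introduction

Large recommender systems usually score a user–item pair by the inner product of two $d$-dimensional embeddings. The same embeddings serve many *candidate sets*, because category pages, regional licenses and stock levels each restrict the catalog before it is ranked.

Ohsaka and Togashi [18] found experimentally that a small $d$ brings popularity bias and a large Gini index of exposure. They argued that this *curse of low dimensionality* belongs to dot-product models as such, and supported this with two analyses. One bounds the number of representable rankings. The other assumes that users rank a popular set $P$ above a long-tail set $L$, and shows that a cone of further items then outranks $L$.

Neither analysis shows that exposure must be unequal. On one fixed catalog it need not be: the vertices of a regular polygon receive equal exposure from uniformly distributed users in the plane. This balance breaks as soon as the catalog is filtered. Can better embeddings keep exposure balanced on *every* candidate set, and how many dimensions do they need?

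Previous studies of expressive power ask which outputs are possible. They treat reachable items [9], jointly reachable items [11], and the dimension needed to realize prescribed top-$K$ sets, with or without a margin [1, 20, 21]. In particular, $2K$ dimensions realize every top-$K$ set, whatever the catalog size [20]. These results do not control how often each item is shown. Spectral explanations of popularity bias [14] concern trained models. Bower et al. [3] study the inequality that comes from which items enter the candidate sets.

In economics, dot-product models are called pure characteristics models [2], and it is classical that similar alternatives split their market share [10]. The closest result we know is due to Chang, Narita and Saito [6]: approximating *all* random utility models across menus requires affinely independent items, hence $d\ge n-1$. Our target is a single choice rule, the uniform one. For $K=1$, it is a total-variation version of min-wise independence [5] for rankings induced by linear functionals.

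In this study, we prove that the curse is unavoidable over candidate sets and determine its strength. A small popular set and a large long-tail set need not be assumed, since every low-dimensional model contains them. We find the exact exponent of the resulting inequality and show that it can be removed at dimension of order $\log n$, but not earlier. We then show that Gaussian users need order $\log^2 n$. To our knowledge, these are the first matching bounds on exposure inequality that range over all dot-product models.

## 2 Preliminary: Exposure under Dot-Product Models

A *$d$-dimensional model* consists of item vectors $\mathbf v_1,\dots,\mathbf v_n\in\mathbb R^d$ and a probability distribution $\mu$ of user vectors $\mathbf q\in\mathbb R^d$. A finite user population is a special case. User $\mathbf q$ ranks item $a$ by the score $\langle\mathbf q,\mathbf v_a\rangle$. As in [18], we exclude ties: two items have equal scores with probability zero. Item biases cost one more dimension, and order-preserving output layers change nothing.

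For a candidate set $S\subseteq[n]$ with $|S|\ge K$, the *exposure* of $a\in S$ is
$$\mathrm{ex}_S(a)\triangleq\frac1K\,\mu\{\mathbf q: a\text{ is among the top }K\text{ items of }S\}.$$
We write $\mathrm{ex}_S(A)=\sum_{a\in A}\mathrm{ex}_S(a)$, so that $\mathrm{ex}_S(S)=1$. The Gini index is
$$\mathrm{Gini}(S)\triangleq\frac1{2|S|}\sum_{a,b\in S}|\mathrm{ex}_S(a)-\mathrm{ex}_S(b)|.$$
It is $0$ for equal exposure, and it is close to $1$ when a small fraction of $S$ takes nearly everything.

The inequality that no model can avoid on candidate sets of size at least $t$ is
$$G_K(n,d,t)\triangleq\inf_{\text{models}}\ \max_{|S|\ge\max\{t,K\}}\mathrm{Gini}(S),\qquad G_K(n,d)\triangleq G_K(n,d,1).$$
We define $G_K^{\mathcal N}(n,d)$ in the same way, with $\mu$ restricted to Gaussian distributions of arbitrary mean and covariance. Padding with zeros shows that these quantities are nonincreasing in $d$.

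## 3 Theoretical Investigation

This section summarizes the results, with $K$ fixed and $n\to\infty$. Appendix A contains the formal statements and all proofs.

**How Much Inequality Is Forced (cf. Appendices A.2 and A.3).** Our main result determines the unavoidable inequality at every candidate-set size.

**Theorem 3.1** (informal; see Theorem A.3 and Corollary A.7). *Let $2\le d\le\ln n$ and $1\le t\le n$. Up to a factor $\exp(O((\log\log n)^2))$,*
$$1-G_K(n,d,t)\ \approx\ \max\Bigl\{(t/n)^{1/\lfloor d/2\rfloor},\ n^{-1/(\lfloor d/2\rfloor+1)}\Bigr\}.$$

For $t=1$, this gives the exact asymptotic exponent whenever $d=o(\log n/(\log\log n)^2)$. It also shows that large candidate sets are affected. In fixed dimension, every model has Gini index $1-o(1)$ on some set of at least $n^{0.99}$ items.

**Example.** Place the items on a regular $n$-gon, let the users be uniform on the circle, and take $K=1$. Among $t$ consecutive vertices, each inner vertex has exposure $1/n$, and the two endpoints share the rest. Thus $1-\mathrm{Gini}=\Theta(1/t+t/n)$, which is $\Theta(n^{-1/2})$ at $t=\sqrt n$. By Theorem 3.1, no model in two or three dimensions has a better exponent.

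The term $\lfloor d/2\rfloor$ comes from McMullen's upper bound theorem, which [18] used to produce many rankings. Here it works in the opposite direction. Given a few random items $P$, the items that a sample of users all reject in favor of $P$ lie in a polytope with few faces. One simplex of that polytope holds many items, and almost no user wants any of them. We then repeat the argument inside the simplex.

**The Dimension That Removes the Curse (cf. Appendices A.2 and A.3).** The matching model gives each item $\lfloor d/2\rfloor$ independent random angles, and each user looks at one of them. Together with a second impossibility bound, it locates the transition.

**Theorem 3.2** (informal; see Theorems A.4 and A.6 and Corollary A.7). *The following hold:*

- ***Impossibility:*** *$G_K(n,d)\to1$ if and only if $d=o(\log n)$.*
- ***Construction:*** *$G_K(n,d)=O(\sqrt{\log n/d})$, and one model achieves this for all $K$ at once.*

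**Gaussian Users Need More (cf. Appendix A.4).** The users in our construction are very sparse. A Gaussian population, such as the latent prior of a variational autoencoder, cannot do as well with any item vectors.

**Theorem 3.3** (informal; see Theorems A.8 and A.9). *If $d=o(\log^2n)$, then $G_K^{\mathcal N}(n,d)\to1$. If $d/\log^2n\to\infty$, then $G_K^{\mathcal N}(n,d)\to0$.*

The two logarithms have different sources. To win in a large, well-separated candidate set, an item needs a score of order $\sqrt{\log n}$ standard deviations. Also, among $n$ items, many have correlation of order $\sqrt{\log n/d}$ with a common direction. A user who selects one of these items is therefore displaced in that direction by order $\log n/\sqrt d$. When $d=o(\log^2 n)$, almost no user is displaced so far.

## 4 Discussion and Future Direction

**Scope of the Results.** The unfair candidate set depends on the model, and we do not claim that a given business filter produces it. Such sets do cover almost the whole catalog. Below either threshold, we may remove them one at a time while at least $n/\ln n$ items remain. This partitions all but $o(n)$ items into candidate sets of Gini index $1-o(1)$. Our bounds are asymptotic and do not predict the best dimension on a particular dataset. The favored items also need not be those that were frequent in the training data.

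**Exposure Proportional to Merit.** Equal exposure is not always the goal. If positive merits vary by at most a polynomial factor, then $\Omega(n/\log n)$ items have merits within a factor of two. On every subset of them, exposure proportional to merit has Gini index at most $1/2$. Our impossibility results apply to these items, so below the thresholds they rule out this target too.

**Further Theoretical Analysis.** The Gini index controls groups of items. We leave open the least dimension that gives *each* item exposure $(1\pm\varepsilon)/|S|$ in every $S$. We also leave open how much accuracy a model must give up to be balanced on all candidate sets.

## 5 Conclusion

We showed that low dimensionality by itself forces unequal exposure on some candidate set, and we found the exact exponent in every fixed dimension. The threshold for avoiding this is of order $\log n$ when the user distribution is free, and of order $\log^2n$ when it is Gaussian.

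## A Formal Statements and Proofs

The letters $c$ and $C$ denote positive absolute constants unless a dependence is stated. For $d\ge 2$, we put $B\triangleq\lfloor d/2\rfloor$.

### A.1 Popular Sets and the Gini Index

**Observation A.1.**

(a) *If $S$ is partitioned into $P_1,\dots,P_r$, then*
$$1-\mathrm{Gini}(S)\le\frac2{|S|}\sum_j|P_j|\,\mathrm{ex}_S(P_j\cup\dots\cup P_r).$$
*In particular, a partition $S=P\cup L$ gives $1-\mathrm{Gini}(S)\le2|P|/|S|+2\,\mathrm{ex}_S(L)$.*

(b) *If $A$ is obtained from $S$ by deleting its $p\ge0$ most exposed items, then $1-\mathrm{Gini}(S)\ge(2p+1)\,\mathrm{ex}_S(A)/|S|$.*

(c) *$\mathrm{Gini}(S)\le2\max_{A\subseteq S}\bigl(|A|/|S|-\mathrm{ex}_S(A)\bigr)$.*

*Proof.* Let $x_1\ge\dots\ge x_t$ be the exposures, where $t=|S|$. Then
$$1-\mathrm{Gini}(S)=\frac1t\sum_{i,j}\min\{x_i,x_j\}=\frac1t\sum_i(2i-1)x_i.$$
For (a), bound each minimum by the exposure of the item in the later part. The last expression gives (b). The triangle inequality gives $\mathrm{Gini}(S)\le\sum_i|x_i-1/t|$, which is (c). ∎

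For a set $P$ of at least $K$ items, let $\theta_P(\mathbf q)$ be the $K$-th largest score in $P$. For $b\notin P$, define
$$N_b(P)\triangleq\{\mathbf q:\langle\mathbf q,\mathbf v_b\rangle>\theta_P(\mathbf q)\}.$$
When $S\supseteq P$, only users in $N_b(P)$ can be shown $b$. Hence, for $L\subseteq S\setminus P$,
$$\mathrm{ex}_S(L)\le\mu\Bigl(\bigcup_{b\in L}N_b(P)\Bigr).\tag{1}$$

**Claim A.2.** *Let $V\subseteq[n]$ and $K\le p<|V|$. There is $P\subset V$ of size $p$ such that the average of $\mu(N_b(P))$ over $b\in V\setminus P$ is at most $K/p$.*

*Proof.* Choose $P$ and then $b$ uniformly. For each user, the rank of $b$ in $P\cup\{b\}$ is uniform. The expected average is therefore $K/(p+1)$. ∎

### A.2 Inequality Forced by Low Dimensionality

For $d\ge 2$, define
$$\rho\triangleq\max\{(t/n)^{1/B},\,n^{-1/(B+1)}\}.$$

**Theorem A.3.** *For every $K$ there is $C_K$ such that the following holds for all sufficiently large $n$, all $2\le d\le\ln n$ and all $1\le t\le n$. Every $d$-dimensional model has a candidate set $S$ with $|S|\ge\max\{t,K\}$ and*
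$$1-\mathrm{Gini}(S)\le\exp\bigl(C_K(\ln\ln n)^2\bigr)\,\rho.$$

The next bound has a weaker exponent, but it remains useful for all $d=o(\log n)$.

**Theorem A.4.** *For all $d\ge1$ and $n\ge K$, every $d$-dimensional model has a candidate set $S$ with $1-\mathrm{Gini}(S)\le CKn^{-1/(3d+5)}$.*

We first prove a geometric claim. It follows the random sampling argument of Clarkson [8] and is a form of Matoušek's shallow cutting lemma [16]. We include a proof because we need the dependence on $d$.

**Claim A.5.** *Let $d\ge2$, let $m\ge2d$ be an integer, and let $X\subset\mathbb R^d$ be finite and nonempty. Let $H$ be a random open half-space with $\mathbb E|H\cap X|\le|X|/(4m)$. Then some $Y\subseteq X$ satisfies*
$$|Y|\ge\frac{|X|}{(8d^3m)^B},\qquad\Pr[H\cap Y\ne\emptyset]\le\frac{18d^3\ln m}{m}.$$

*Proof.* Only $H\cap X$ matters, so we may assume that $H$ takes finitely many values. Enclose $X$ in the interior of a simplex $\Delta$. After a perturbation that preserves each $H\cap X$, the boundary hyperplanes of the half-spaces and of $\Delta$ avoid $X$, and no $d+1$ of them meet. Call $\Pr[\mathbf w\in H]$ the *level* of a point $\mathbf w$.

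Draw independent copies $H_1,\dots,H_m$, and let $Q=\Delta\setminus\bigcup_iH_i$. By Markov's inequality, $Q$ contains at least half of $X$ with probability at least $1/2$.

Put $\varepsilon=2(d+2)\ln(2m)/m$. Each vertex of $Q$ is determined by $d$ of the $m+d+1\le2m$ constraints, and it lies outside the at least $m/2$ other sampled half-spaces. Hence some vertex has level above $\varepsilon$ with probability at most $(2m)^de^{-\varepsilon m/2}=(2m)^{-2}$. Fix a sample in which $Q$ contains half of $X$ and every vertex has level at most $\varepsilon$.

The polytope $Q$ is simple and $d$-dimensional. By the upper bound theorem [17], a $d$-polytope with at most $M$ facets has at most $2M^B$ vertices. Each vertex of a simple polytope lies in $d!$ complete flags. So the barycentric subdivision of $Q$ has at most $2\,d!\,(2m)^B$ full-dimensional simplices. Since $d!\le d^{3B}$, one of them contains a subset $Y\subseteq X$ of the required size.

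By Carathéodory's theorem, this simplex lies in the convex hull of at most $(d+1)^2$ vertices of $Q$. A half-space that meets $Y$ contains one of these vertices. This has probability at most $(d+1)^2\varepsilon\le18d^3(\ln m)/m$. ∎

*Proof of Theorem A.3.* Put
$$\Lambda=100K(\ln n)^4,\qquad k=\lceil\log_2\ln n\rceil+1,\qquad\delta=\Lambda^{2k+2}\rho.$$
We may assume $\delta<1$, since otherwise $S=[n]$ works. Let $T=n\rho^B$. Then $T\ge t$ and $T\ge n^{1/(B+1)}\ge1/\delta$.

Define $\delta_0=1$ and, for $1\le j\le k$,
$$\delta_j=\delta^{2^{j-k}},\qquad r_j=\delta_{j-1}/\delta_j,\qquad m_j=\lceil\Lambda r_j\rceil.$$
Since $\delta\ge1/n$, we have $r_1\le e$. For $j\ge2$, we have $r_j\delta_{j-1}=1$. Thus $r_j\delta_{j-1}\le3$ for every $j$.

We construct nested item sets $V_j$ and nested user sets $U_j$, starting from $V_0=[n]$ and $U_0=\mathbb R^d$, such that
$$|V_j|\ge n(\delta_j/\Lambda^{2j})^B,\qquad\mu(U_j)\le\delta_j.\tag{2}$$
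The first inequality implies $|V_j|\ge\Lambda^2T$.

Suppose that (2) holds for $j-1$. Then $8Km_j\le16K\Lambda/\delta\le|V_{j-1}|$, and in particular $m_j\le n$. Condition $\mu$ on $U_{j-1}$, or leave it unchanged if $U_{j-1}$ is null. For this distribution, Claim A.2 gives $P_j\subset V_{j-1}$ of size $4Km_j$.

Apply Claim A.5 with $m=m_j$ to the vectors of $V_{j-1}\setminus P_j$ and the random half-space $\{\mathbf v:\langle\mathbf q,\mathbf v\rangle>\theta_{P_j}(\mathbf q)\}$. Let $V_j$ be the resulting set, and put
$$U_j=U_{j-1}\cap\bigcup_{b\in V_j}N_b(P_j).$$
Because $\Lambda\ge32d^3$ and $\Lambda\ge18d^3\ln m_j$,
$$|V_j|\ge\frac{|V_{j-1}|}{2(16d^3\Lambda r_j)^B}\ge\frac{|V_{j-1}|}{(\Lambda^2r_j)^B},\qquad\mu(U_j)\le\frac{\mu(U_{j-1})}{r_j}.$$
This proves (2) for $j$.

Let $S$ be the disjoint union $P_1\cup\dots\cup P_k\cup V_k$, so $|S|\ge\max\{T,K\}$. A user outside $U_j$ ranks $K$ items of some $P_i$, with $i\le j$, above all of $V_j$. Therefore $\mathrm{ex}_S(S\cap V_j)\le\delta_j$. Observation A.1(a) now gives
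$$1-\mathrm{Gini}(S)\le\frac2{|S|}\sum_{j=1}^k8K\Lambda r_j\delta_{j-1}+2\delta\le(48kK\Lambda+2)\,\delta.$$
The right-hand side is $\exp(O_K((\ln\ln n)^2))\,\rho$. ∎

*Proof of Theorem A.4.* We use Haussler's packing bound [12]. In a class of VC dimension at most $D$, a family whose pairwise symmetric differences have probability above $\varepsilon$ has at most $e(D+1)(2e/\varepsilon)^D$ members.

Let $0<\delta<1$, $p=\lceil2K/\delta\rceil$ and $\ell=\lceil p/\delta\rceil\le4K/\delta^2$. Suppose that
$$\frac{n-p}2\ge\ell\cdot e(d+2)(2e\ell/\delta)^{d+1}.\tag{3}$$
Take $P$ from Claim A.2. At least $(n-p)/2$ items $b$ satisfy $\mu(N_b(P))\le\delta$. The sets $N_b(P)$ are preimages of homogeneous half-spaces of $\mathbb R^{d+1}$ under $\mathbf q\mapsto(\mathbf q,\theta_P(\mathbf q))$, so their VC dimension is at most $d+1$.

Among the sets of measure at most $\delta$, choose a maximal $(\delta/\ell)$-separated family. By (3), there is a set $L$ of $\ell$ items whose sets $N_b(P)$ all lie within $\delta/\ell$ of one member of this family. Their union has measure at most $2\delta$. By (1) and Observation A.1(a), $1-\mathrm{Gini}(P\cup L)\le6\delta$.

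Condition (3) holds for $\delta=C_0Kn^{-1/(3d+5)}$ with a suitable absolute constant $C_0$. If this $\delta$ is at least $1$, the theorem is trivial. ∎

### A.3 A Matching Model

**Theorem A.6.** *For all integers $n\ge2$ and $B\ge1$, there is a $2B$-dimensional model with the following properties, simultaneously for all candidate sets $S$ and all $K\le|S|$:*

(i) *$\mathrm{Gini}(S)\le\sqrt{2\ln(44n)/B}$.*

(ii) *If $B\le\ln n$, then*
$$1-\mathrm{Gini}(S)\ge\max\Bigl\{\frac1{|S|},\ \frac{cB}{\ln n}\Bigl(\frac{|S|}n\Bigr)^{1/B}\Bigr\}.$$

**Corollary A.7.** *Under the assumptions of Theorem A.3,*
$$\frac{cB}{\ln n}\,\rho\le1-G_K(n,d,t)\le\exp\bigl(C_K(\ln\ln n)^2\bigr)\,\rho.$$
*For fixed $K$ and any sequence $d=d(n)$, we have $G_K(n,d)\to1$ if and only if $d=o(\log n)$. If $d/\log n\to\infty$, then $G_K(n,d)\to0$.*

The model is consistent hashing [13], with one ring in each coordinate plane. The analysis compares exposure with a beta variable, which gives tails small enough for a union bound over all candidate sets.

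*Proof of Theorem A.6.* Give each item $a$ independent uniform angles $\phi_{a,1},\dots,\phi_{a,B}$, and set
$$\mathbf v_a=(\cos\phi_{a,1},\sin\phi_{a,1},\dots,\cos\phi_{a,B},\sin\phi_{a,B}).$$
A user picks a uniform ring $j\in[B]$ and a uniform angle $\phi$. Her vector has $(\cos\phi,\sin\phi)$ in the $j$-th plane and zeros elsewhere. She therefore ranks items by their distance from $\phi$ on ring $j$. Almost surely, the model has no ties.

The case $K=|S|$ is trivial. Fix $S$ of size $t\ge2$, a number $K<t$, and a nonempty proper subset $A\subset S$. For each $t$, there are at most $\binom nt2^tt\le(4en/t)^t$ such triples. We have $\mathrm{ex}_S(A)=\frac1B\sum_jE_j$, where $E_j$ is the exposure of $A$ among users of ring $j$. The $E_j$ are independent.

*Comparison with a beta variable.* Scale a ring to length $1$. Number the items of $S$ cyclically from a fixed item, and let $g_i$ be the gap after position $i$, with indices modulo $t$. The gap vector is uniform on the simplex and independent of the cyclic order.

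Positions $i+1,\dots,i+K$ form the top $K$ on an arc of length $(g_i+g_{i+K})/2$. This arc runs from the midpoint of positions $i$ and $i+K$ to the midpoint of positions $i+1$ and $i+K+1$. If $I$ is the set of positions of $A$, it follows that
$$E_j=\frac1{2K}\sum_{h=-K}^{K-1}\ \sum_{i\in I}g_{i+h}.$$
Each inner sum is distributed as $\beta\sim\mathrm{Beta}(|A|,t-|A|)$. By Jensen's inequality,
$$\mathbb Ef(E_j)\le\mathbb Ef(\beta)\quad\text{for every convex }f.\tag{4}$$

*Part (i).* The variable $\beta$ has mean $|A|/t$ and is sub-Gaussian with variance proxy $1/(4(t+1))$ [15]. By (4) and Chernoff's bound,
$$\Pr[\mathrm{ex}_S(A)\le|A|/t-\varepsilon]\le e^{-2B(t+1)\varepsilon^2}.$$
Choose $2B\varepsilon^2=\ln(44n)$. The union over all triples with $|S|=t$ has probability at most $8^{-t}$. Outside these events, Observation A.1(c) gives (i).

*Part (ii).* The bound $1/t$ is Observation A.1(b) with $p=0$. Put $\theta=B/(2\ln n)\le1/2$. If $t<2/\theta$, the bound $1/t$ already suffices. Otherwise, let $p=\lfloor\theta t\rfloor-1\ge1$ and $s=t-p-1\ge(1-\theta)t$.

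For $|A|=t-p$, the beta integral gives $\mathbb E\beta^{-s}=\binom{t-1}p\le2^t$. By the AM–GM inequality, Markov's inequality and (4),
$$\Pr[\mathrm{ex}_S(A)\le\delta]\le\Pr\Bigl[\prod_jE_j\le\delta^B\Bigr]\le\delta^{sB}2^{tB}.$$
Let $y=\frac12(t/(32en))^{1/B}$ and $\delta=y^{1+2\theta}$. Since $(1+2\theta)(1-\theta)\ge1$, we have $\delta^s\le y^t$. The last probability is thus at most $(t/(32en))^t$, and the union over triples again has probability at most $8^{-t}$.

Outside these events, Observation A.1(b) gives $1-\mathrm{Gini}(S)\ge(2p+1)\delta/t\ge\theta\delta$. Finally, $n^{-2\theta/B}=1/e$, so $\delta\ge c(t/n)^{1/B}$.

The total failure probability is at most $2\sum_{t\ge2}8^{-t}<1$, so a suitable choice of angles exists. ∎

*Proof of Corollary A.7.* The upper bound is Theorem A.3. For the lower bound, use Theorem A.6(ii) and let $|S|\ge t$. If $|S|\ge n^{1/(B+1)}$, then $(|S|/n)^{1/B}\ge\rho$. Otherwise, $\rho=n^{-1/(B+1)}<1/|S|$.

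If $d=o(\log n)$, Theorem A.4 gives $G_K(n,d)\to1$. Conversely, suppose that $d\ge\alpha\ln n$ along a subsequence, for a fixed $\alpha\in(0,1]$. Then Theorem A.6(ii) with $\lfloor(\alpha/2)\ln n\rfloor$ rings keeps $1-G_K(n,d)$ bounded away from $0$ on that subsequence. The last assertion follows from Theorem A.6(i). ∎

### A.4 Gaussian Users

**Theorem A.8.** *For every $K$ and $\eta\in(0,1)$, there is $c_0>0$ such that the following holds for sufficiently large $n$. Every model with Gaussian $\mu$ and $d\le c_0\ln^2n$ has a candidate set $S$ with $\mathrm{Gini}(S)\ge1-8\eta$.*

**Theorem A.9.** *Fix $K$ and let $d/\ln^2n\to\infty$. Let $\mu$ be standard Gaussian, and draw the item vectors independently and uniformly from $\{\pm d^{-1/2}\}^d$. With probability $1-o(1)$, we have $\max_S\mathrm{Gini}(S)=o(1)$.*

The proofs use four classical facts.

- **Sudakov's inequality** [4]. If $N$ centered, jointly Gaussian variables have pairwise $L^2$ distances at least $\varepsilon$, their expected maximum is at least $c\varepsilon\sqrt{\ln N}$.
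- **The Gaussian Poincaré inequality** [4]. A $1$-Lipschitz function of a standard Gaussian vector has variance at most $1$.
- **Talagrand's inequality** [19]. A convex $1$-Lipschitz function of independent uniform signs exceeds its median by $r$ with probability at most $4e^{-r^2/16}$.
- **The normal comparison lemma** [7, Section 4.2]. For jointly Gaussian standard variables $X_a$ with correlations $|r_{ab}|\le1/2$, and with $\Phi$ the standard normal distribution function,
$$\Bigl|\Pr[X_a\le u_a\ \forall a]-\prod_a\Phi(u_a)\Bigr|\le C\sum_{a<b}|r_{ab}|\exp\Bigl(-\frac{u_a^2+u_b^2}{2(1+|r_{ab}|)}\Bigr).\tag{5}$$

*Proof of Theorem A.8.* Write the scores as $X_a=m_a+\langle\mathbf g,\mathbf w_a\rangle$, where $\mathbf g$ has the standard Gaussian law $\gamma$ on $\mathbb R^d$. Give the items the metric $D(a,b)=\|X_a-X_b\|_{L^2}$. This is the Euclidean distance between $(m_a,\mathbf w_a)$ and $(m_b,\mathbf w_b)$.

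Let $I=\lceil1/\eta\rceil$, $t_i=K\lceil2/\eta\rceil^i$, $k=t_I$ and $p=\lceil n^{1/(10k)}\rceil$. Let $\varepsilon\in(0,1/2)$ be sufficiently small in terms of $k$ and $\eta$.

Start from $V_1=[n]$. For $j=1,\dots,k$, let $\sigma_j$ be the diameter of $V_j$. Suppose that a ball of radius $\varepsilon\sigma_j$ around some $o_j\in V_j$ contains at least $|V_j|/p$ items of $V_j$. Then let $V_{j+1}$ consist of those items; otherwise stop. Every set produced has at least $n/p^k\ge n^{4/5}$ items.

*Case 1: the process reaches $V_{k+1}$.* Choose $a_j\in V_j$ with $D(a_j,o_j)\ge\sigma_j/2$. For $i>j$, we have $D(a_i,o_j)\le\varepsilon\sigma_j$, so these items are distinct.

Every nonzero Gaussian variable $W$, of any mean, satisfies $\Pr[|W|\le y\|W\|_{L^2}]\le Cy$. Combine this with Markov's inequality. Except with probability $k(2C\sqrt\varepsilon+k\varepsilon)\le\eta$,
$$|X_{a_i}-X_{o_j}|<\sqrt\varepsilon\,\sigma_j<|X_{a_j}-X_{o_j}|\quad\text{for all }i>j.$$
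Call $j$ *high* if $X_{a_j}>X_{o_j}$. On the event above, $a_j$ outranks all later items if $j$ is high, and is outranked by all of them otherwise.

Let $J$ consist of the first $K$ high indices, or all of them if there are fewer. For some $i\in[I]$, we have $\mathbb E|J\cap(t_{i-1},t_i]|\le\eta K$. Put
$$S=\{a_j:j\le t_i\},\qquad L=\{a_j:t_{i-1}<j\le t_i-K\}.$$
On the event above, an item $a_j\in L$ is in the top $K$ of $S$ only if $j\in J$. Hence $\mathrm{ex}_S(L)\le2\eta$. Also, $|S\setminus L|\le2t_{i-1}\le\eta|S|$. Observation A.1(a) gives $1-\mathrm{Gini}(S)\le6\eta$.

*Case 2: the process stops at a set $V$.* Subtract the score of one item of $V$ from all scores, and divide by the diameter of $V$. The rankings are unchanged, and now $|m_a|\le1$ and $\|\mathbf w_a\|\le1$ on $V$.

Since the process stopped, a greedy choice gives a set $P'\subset V$ of $p$ items at pairwise distances above $\varepsilon$. Split $P'$ into $K$ groups of size at least $\lfloor p/K\rfloor$. With an independent standard Gaussian $g_0$, the centered variables $m_ag_0+\langle\mathbf g,\mathbf w_a\rangle$ have pairwise distances $D$. They differ from $X_a$ by at most $1+|g_0|$.

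By Sudakov's inequality, the largest score in each group therefore has mean at least $c\varepsilon\sqrt{\ln\lfloor p/K\rfloor}-2$. Its variance is at most $1$. So there is $s=c_1\sqrt{\ln n}$, with $c_1=c_1(K,\eta)>0$, such that the event
$$\Omega=\{\text{every group has a score at least }s+1\}\cap\{\|\mathbf g\|^2\le d/\eta\}$$
has probability at least $1-2\eta$.

Apply Claim A.2 to $V\setminus P'$ to obtain $P''$ of size $p$. Put $P=P'\cup P''$ and $R=V\setminus P$, and regard $N_b=N_b(P)\subseteq N_b(P'')$ as a set of vectors $\mathbf g$. The average of $\gamma(N_b)$ over $b\in R$ is at most $K/p$. Let $\mathbf u_b$ be a unit vector in the direction of $\mathbf w_b$, chosen arbitrarily if $\mathbf w_b=0$. On $N_b\cap\Omega$ we have $X_b\ge s+1$, and so
$$\langle\mathbf g,\mathbf u_b\rangle\ge s\quad\text{for all }\mathbf g\in N_b\cap\Omega.\tag{6}$$

We select the long-tail items from a random cap. Let $h=\frac12\sqrt{\ln n}$, $\pi=1-\Phi(h)\ge n^{-1/4}$ and $\kappa=d/(hs)^2\le4c_0/c_1^2$. For $\mathbf z\in\mathbb R^d$, define
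$$R_{\mathbf z}=\{b\in R:\langle\mathbf z,\mathbf u_b\rangle\ge h\},\qquad U_{\mathbf z}=\{\mathbf g:\langle\mathbf z,\mathbf g\rangle\ge hs/2\}.$$
Draw $b$ uniformly from $R$. Then draw $\mathbf z$ from $\gamma$ conditioned on $b\in R_{\mathbf z}$. Given $\mathbf z$, the item $b$ is uniform on $R_{\mathbf z}$. The law of $\mathbf z$ has density $|R_{\mathbf z}|/(\pi|R|)$ with respect to $\gamma$. Hence $|R_{\mathbf z}|<\pi|R|/4$ with probability at most $1/4$.

Fix $b$ and $\mathbf g\in N_b\cap\Omega$. By (6), $\langle\mathbf z,\mathbf g\rangle$ is at least $hs$ plus the contribution orthogonal to $\mathbf u_b$. That contribution is a centered Gaussian of variance at most $d/\eta$. Chebyshev's inequality gives $\Pr[\mathbf g\notin U_{\mathbf z}]\le4\kappa/\eta$, and therefore
$$\mathbb E\,\gamma\bigl((N_b\cap\Omega)\setminus U_{\mathbf z}\bigr)\le\frac{4\kappa K}{\eta p}.$$
Moreover, $\mathbb E\|\mathbf z\|^2\le d+h^2+1$, so $\mathbb E\,\gamma(U_{\mathbf z})\le4\,\mathbb E\|\mathbf z\|^2/(hs)^2\le4\kappa+o(1)$.

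By Markov's inequality, some $\mathbf z$ has all three of the following properties:

- $|R_{\mathbf z}|\ge\pi|R|/4\ge\sqrt n$;
- $\gamma(U_{\mathbf z})\le16\kappa+o(1)$;
- the average of $\gamma((N_b\cap\Omega)\setminus U_{\mathbf z})$ over $b\in R_{\mathbf z}$ is at most $16\kappa K/(\eta p)$.

Let $L$ consist of the $\lceil2p/\eta\rceil$ items of $R_{\mathbf z}$ for which the last quantity is smallest, and put $S=P\cup L$. By (1),
$$\mathrm{ex}_S(L)\le2\eta+16\kappa+o(1)+48\kappa K/\eta^2\le3\eta$$
when $c_0$ is small enough. Since $|P|=2p\le\eta|S|$, Observation A.1(a) gives $1-\mathrm{Gini}(S)\le8\eta$. ∎

*Proof of Theorem A.9.* Put $\lambda=\sqrt d/\ln n\to\infty$, $\tau=\sqrt{\ln n/d}$ and $r_{ab}=\langle\mathbf v_a,\mathbf v_b\rangle$. The scores $X_a$ are standard Gaussians with correlations $r_{ab}$. By Hoeffding's inequality, $|r_{ab}|\le1/2$ for all $a\neq b$ with probability $1-o(1)$.

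*Step 1: few items align with any direction.* The norm of a signed sum of $j$ item vectors is a convex $\sqrt{j/d}$-Lipschitz function of the underlying signs. Its median is at most $\sqrt{2j}$. By Talagrand's inequality, it exceeds $\sqrt{2j}+10j\tau$ with probability at most $4n^{-6j}$. There are at most $(2n)^j$ such sums. So, with probability $1-o(1)$, for every unit vector $\mathbf x$ and every $j$,
$$\text{the }j\text{-th largest of the numbers }|\langle\mathbf x,\mathbf v_a\rangle|\text{ is at most }\sqrt{2/j}+10\tau.\tag{7}$$

*Step 2: every candidate set is weakly correlated after a few deletions.* Fix $S$ of size $t\ge2$. On vectors with at most $t$ coordinates, use the Orlicz norm
$$\|\mathbf z\|_*=\inf\Bigl\{y>0:\sum_a(e^{|z_a|/y}-1)\le t\Bigr\},$$
which is monotone in each $|z_a|$. The all-ones vector has norm at most $1/\ln2$. The vector $(j^{-1/2})_{j\le t}$ has norm at most $4/\ln t$, because convexity gives $t^{1/(4\sqrt j)}-1\le\sqrt t/(2\sqrt j)$.

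Reveal the vectors of $S$ in order of index. For $b\in S$, define
$$f_b(\mathbf x)=\bigl\|(\langle\mathbf x,\mathbf v_a\rangle)_{a\in S,\,a<b}\bigr\|_*.$$
Condition on the earlier vectors, and suppose that they satisfy (7). Then $f_b$ is convex and $C(1/\ln t+\tau)$-Lipschitz. Also, $\mathbb Ee^{\sqrt d|r_{ab}|/3}\le(2\sqrt e)^{1/3}<3/2$, so the median of $f_b(\mathbf v_b)$ is at most $3/\sqrt d$ by Markov's inequality.

By Talagrand's inequality, except with conditional probability $n^{-\lambda}$,
$$f_b(\mathbf v_b)\le\frac3{\sqrt d}+C\Bigl(\frac1{\ln t}+\tau\Bigr)\tau\sqrt\lambda\le\frac\kappa{\ln t},\qquad\text{where }\kappa\triangleq\frac{C'}{\sqrt\lambda}\to0$$
and $C'$ is an absolute constant. Call $b$ *bad in $S$* if the earlier vectors satisfy (7) but $f_b(\mathbf v_b)>\kappa/\ln t$. The probability that $S$ has at least $3t/\lambda$ bad items is at most $2^tn^{-3t}$. The sum of these bounds over all $S$ is $o(1)$.

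From now on, fix vectors for which $|r_{ab}|\le 1/2$, (7) holds, and every $S$ has fewer than $3|S|/\lambda$ bad items. Let $S'$ consist of the items of $S$ that are not bad. For $b\in S'$, we have $\sum_{a\in S,\,a<b}(t^{|r_{ab}|/\kappa}-1)\le t$. For $r\ge0$ and $3\kappa\le1$, convexity gives
$$r\,t^{2r}\ln t\le t^{3r}-1\le3\kappa(t^{r/\kappa}-1).$$
Consequently,
$$\frac{\ln t}{t^2}\sum_{a<b\text{ in }S'}|r_{ab}|\,t^{2|r_{ab}|}\le3\kappa.\tag{8}$$

*Step 3: the top item is nearly uniform.* Fix an integer $m\ge2$. Define $u_1<\dots<u_m=\infty$ by $\Phi(u_i)^t=i/m$. Then $c/t\le1-\Phi(u_1)\le(\ln m)/t$. For $t$ large in terms of $m$, the usual Gaussian tail estimates give
$$u_1\ge1,\qquad e^{u_1^2}\le Ct^2,\qquad e^{-u_1^2}\le C_m(\ln t)/t^2.$$
Hence, for thresholds at least $u_1$, the exponential in (5) is at most $C_m(\ln t)\,t^{2|r_{ab}|-2}$. Enlarging $C_m$ covers the remaining values of $t$. By (8), the error in (5) on $S'$ is $O_m(\kappa)$.

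Fix $A\subseteq S$ and let $\alpha=|A\cap S'|/t$. For $2\le i\le m$, consider the disjoint events
$$F_i=\Bigl\{u_{i-1}<\max_{a\in A\cap S'}X_a\le u_i,\ \ \max_{a\in S'\setminus A}X_a\le u_{i-1}\Bigr\}.$$
The probability of each is a difference of two probabilities covered by (5). Since $|S'\setminus A|\le(1-\alpha)t$ and $x\mapsto x^\alpha$ is concave,
$$\Pr[F_i]+O_m(\kappa)\ge\Bigl[\Bigl(\frac im\Bigr)^\alpha-\Bigl(\frac{i-1}m\Bigr)^\alpha\Bigr]\Bigl(\frac{i-1}m\Bigr)^{1-\alpha}\ge\frac\alpha m\Bigl(1-\frac1i\Bigr).$$
Some bad item scores above $u_1$ with probability at most $3(\ln m)/\lambda$. If none does and some $F_i$ occurs, the top item of $S$ lies in $A$. Thus
$$\Pr[\text{the top item of }S\text{ is in }A]\ge\frac{|A|}t-\frac{1+\ln m}m-O_m(\kappa+1/\lambda).$$
Let $n\to\infty$ and then $m\to\infty$, and apply the same bound to $S\setminus A$. This probability is within $\varepsilon_n$ of $|A|/|S|$, where $\varepsilon_n\to0$ does not depend on $S$ or $A$. The same holds trivially when $|S|=1$.

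*Step 4: from the top item to the top $K$.* For $1\le j\le t$, let
$$\xi_j=\Pr[\text{the }j\text{-th item of }S\text{ is in }A]-|A|/t.$$
Delete each item of $S$ independently with probability $z\in(0,1/2]$. Apply Step 3 to the surviving set whenever it is nonempty, and average. The $j$-th item of $S$ is the best survivor with probability $(1-z)z^{j-1}$. By symmetry, the expected fraction of survivors in $A$ is $(1-z^t)|A|/t$, where the empty set contributes zero. Therefore $|\sum_j\xi_jz^{j-1}|\le2\varepsilon_n$.

Since every $|\xi_j|\le1$, it follows that
$$|\xi_j|\le z^{1-j}\Bigl(2\varepsilon_n+\sum_{i<j}|\xi_i|\Bigr)+2z.$$
We argue by induction on $j$, letting $n\to\infty$ and then $z\to0$. For each $j\le K$, we obtain $\xi_j\to0$ uniformly in $S$ and $A$. Finally, $\mathrm{ex}_S(A)-|A|/t=\frac1K\sum_{j\le K}\xi_j$, and Observation A.1(c) completes the proof. ∎
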